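\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{mathrsfs}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newdefinition{defn}{Definition}

\begin{document}

\begin{frontmatter}

\title{The ranking dimension of cubes in $\mathbb R^d$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The largest subsets of $\mathbb R^d$ that are shattered by axis-parallel cubes
have $\lfloor(3d+1)/2\rfloor$ points. We ask how large a set can be if a cube,
growing about a suitable centre, is to meet its points in any prescribed order.
We prove that the answer is $d+(1+o(1))\log_2 d$.
\end{abstract}

\begin{keyword}
Vapnik-Chervonenkis dimension \sep discrete geometry \sep distance permutations
\sep spatial preferences
\end{keyword}

\end{frontmatter}

\section{Introduction}
\label{intro}
A point $c$ of a normed space ranks the members of a finite set $S$ by their
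distance from $c$. Such rankings appear in social choice, where $c$ is a voter
and $S$ a set of candidates \cite{good-tideman,bogomolnaia-laslier}, and in
similarity search \cite{skala}. If every ranking of $S$ occurs, then $S$ is
shattered by balls, so its size is at most their Vapnik-Chervonenkis (VC)
dimension \cite{vapnik-chervonenkis}. For Euclidean balls in $\mathbb R^d$ this
bound is $d+1$, and a simplex attains it. For cubes, the balls of the
$\ell^\infty$ norm, Despres \cite{despres} showed that the VC dimension is
$\lfloor(3d+1)/2\rfloor$ (see also \cite{gomez-kaufmann}). How many of these
roughly $d/2$ additional points can be kept if we require all rankings instead
of all subsets?

The question does not seem to have been considered. Dimension $n-1$ is known to
suffice for all rankings of $n$ candidates in every $\ell^p$ norm
\cite{zeitlin-coupette} (see also \cite{chen,lassota}). For $\ell^\infty$,
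Escoffier, Spanjaard and Tydrichov\'a \cite{escoffier} showed that four points
in the plane have at most $19$ rankings, and that at most $2d$ points of a set
in $\mathbb R^d$ can be ranked last. The best bounds that we can draw from the
literature are therefore $d+1$ and $\lfloor(3d+1)/2\rfloor$. We will show that
the answer $R(d)$ satisfies
\[
 d+\lfloor\log_2(d+1)\rfloor\leqslant R(d)\leqslant d+(1+o(1))\log_2 d .
\]
It follows that the least dimension in which every preference profile on $n$
candidates has an $\ell^\infty$ representation is $n-(1+o(1))\log_2 n$. The
logarithmic term depends on the rankings being strict: if ties must also be
realized, we show that the answer is exactly $d+1$. We leave open whether our
lower bound is the exact value of $R(d)$. By Despres's theorem it is exact for
$d\leqslant4$, where the values are $2,3,5,6$.

Throughout, $\|\cdot\|$ is the $\ell^\infty$ norm and $x^i$ is the $i$th
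coordinate of $x$. We say that a centre $c\in\mathbb R^d$ \emph{realizes} an
ordering $s_1,\dotsc,s_n$ of a set $S\subset\mathbb R^d$ if
$\|s_1-c\|<\dotsb<\|s_n-c\|$. The set $S$ is \emph{freely ranked} if each of its
orderings is realized by some centre. Equivalently, every chain of nonempty
subsets of $S$ is carved out by concentric cubes.

\begin{defn}
The \emph{ranking dimension} $R(d)$ of cubes in $\mathbb R^d$ is the largest
cardinality of a freely ranked subset of $\mathbb R^d$.
\end{defn}

Section \ref{upper} proves the upper bound by finding an unrealizable ordering
of any set that is too large. Section \ref{lower} constructs freely ranked sets,
and Section \ref{ties} treats ties. Three ideas are taken from \cite{despres}:
listing the two extremal points of each axis, setting the widest axis apart, and
letting three points share two axes.

\section{Establishing the upper bound on the ranking dimension}
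\label{upper}

\begin{thm}
\label{upperthm}
As $d\to\infty$, every freely ranked subset of $\mathbb R^d$ has at most
$d+(1+o(1))\log_2 d$ points.
\end{thm}

Fix a freely ranked set $S$ with $d+1+k$ points, where $k\geqslant1$. Being
freely ranked is an open condition, so we may assume that no two points of $S$
agree in any coordinate. A \emph{direction} is one of the $2d$ functions
$f(x)=\pm x^i$, and its \emph{leader} $\ell(f)$ is the point of $S$ at which it
is largest.

Form a multigraph on $S$ with one edge for each axis, joining $\ell(f)$ to
$\ell(-f)$. It has $d$ edges, so at least $k+1$ of its components are trees. Let
$u,v\in S$ be at maximal distance from one another. They are the two leaders of
some axis, and so lie in the same component. We may therefore fix $k$ tree
components containing neither $u$ nor $v$. From now on \emph{tree} means one of
these, and a \emph{subtree} is a nonempty connected set of vertices of a tree.
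Each tree has at most $d$ vertices.

The idea of the proof is as follows. A subtree has one more point than it has
axes. If it is suitably ordered and the distances of its points from the centre
lie in a narrow range, then it needs the help of a further axis. That help in
turn confines the distances of some nearer points to a narrower range. We will
repeat this step until we come to a whole tree, for which no further axis is
available.

Let $A$ be a subtree and $f$ a direction with $\ell(f)\in A$. The \emph{exit}
$z(f,A)$ is the point of $S\setminus A$ at which $f$ is largest, and the
\emph{gap} is
\[
 g(f,A)=f(\ell(f))-f(z(f,A))>0 .
\]
Shrinking $A$ cannot increase the gap. Call $f$ \emph{internal} to $A$ if
$\ell(-f)\in A$, and a \emph{boundary direction} of $A$ otherwise. If $f$ is
internal, deleting its edge divides $A$ in two. The part $A_f$ containing
$\ell(f)$ is a \emph{branch} of $A$, and its gap is $g(f,A_f)$. The
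\emph{threshold} $\theta(A)$ is the least $t$ for which $A$ has two disjoint
branches with gaps at most $t$. A single point has threshold $\infty$.

To \emph{split} a subtree $A$ with at least two points, choose disjoint branches
$A_f$ and $A_{f'}$, each minimal under inclusion among the branches with gap at
most $\theta(A)$. These are the \emph{children} of $A$; they need not cover $A$.
We say that the split \emph{creates} $f$ and $f'$. Starting from the $k$ trees,
split repeatedly until only single points remain, and call all the subtrees that
occur \emph{pieces}. Any two pieces are nested or disjoint. For a piece $A$, let
$\beta(A)$ be the threshold of its parent, or $0$ if $A$ is a whole tree.

\begin{lem}
\label{pieces}
Let $A$ be a piece of a tree $T$. Then $\beta(A)<\theta(A)$. Every boundary
direction $f$ of $A$ was created by splitting an ancestor of $A$, and satisfies
$g(f,A)\leqslant\beta(A)$. If moreover $h$ is internal to $A$ and
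$\ell(f)\notin A_h$, then $g(h,T)>g(f,A)$.
\end{lem}

\begin{proof}
The assertions are clear for a whole tree. Consider a child $B_f$ of a piece
$B$. A branch of $B_f$ that misses $\ell(f)$ is also a branch of $B$, and is
properly contained in $B_f$. By minimality its gap exceeds $\theta(B)$. Of any
two disjoint branches of $B_f$, one misses $\ell(f)$, so
$\theta(B_f)>\theta(B)$. This is the first assertion.

The boundary directions of $B_f$ are $f$ and some of the boundary directions of
$B$. Hence, for each boundary direction $f$ of $A$, some ancestor $B$ has a
child $B_f\supseteq A$, and
$g(f,A)\leqslant g(f,B_f)\leqslant\theta(B)\leqslant\beta(A)$. If
$\ell(f)\notin A_h$, then the branch $(B_f)_h$ also misses $\ell(f)$, so
$g(h,T)\geqslant g(h,(B_f)_h)>\theta(B)\geqslant g(f,A)$.
\end{proof}

Suppose that a root $o$ has been chosen in a subtree $A$. We say that $b$ lies
\emph{beyond} $a$ if $a$ is on the path from $o$ to $b$, allowing $b=a$. For
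$a\neq o$, let $a^-$ be the neighbour of $a$ towards $o$, and let $f_a$ be the
direction with $\ell(f_a)=a$ and $\ell(-f_a)=a^-$. The branch $A_{f_a}$ consists
of the points of $A$ beyond $a$.

\begin{lem}
\label{core}
Let $A$ be a piece of a tree $T$. There are a root $o$ and a subtree $A^*$, with
$o\in A^*\subseteq A$, that have the following properties.
\begin{enumerate}
\item[(a)] $g(f_a,A_{f_a})\geqslant\theta(A)$ for all $a\in A\setminus\{o\}$.
\item[(b)] $A^*$ has no more boundary directions than $A$. Each boundary
direction $h$ of $A^*$ has $g(h,A^*)\leqslant\beta(A)$, and $z(h,A^*)$ either
lies in $T$ or equals $z(f,T)$ for a boundary direction $f$ of $A$.
\item[(c)] If $a\in A^*\setminus\{o\}$ and $h$ is a boundary direction of $A^*$
whose leader lies beyond $a$, then $g(-f_a,A^*)>g(h,A^*)$.
\end{enumerate}
\end{lem}

\begin{proof}
The branches of $A$ with gap less than $\theta(A)$ meet pairwise. By the Helly
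property of subtrees, some point $o\in A$ belongs to all of them. The branches
$A_{f_a}$ miss $o$, which gives (a).

Call a subtree $A'$ with $o\in A'\subseteq A$ \emph{admissible} if each of its
boundary directions $h$ is of one of two kinds:
\begin{enumerate}
\item[(i)] $h$ is a boundary direction $f$ of $A$;
\item[(ii)] $h=-f_a$ for some $a\in A\setminus A'$, and
$g(h,A')\leqslant g(f,A)$ for some boundary direction $f$ of $A$ whose leader
lies beyond $a$.
\end{enumerate}
The piece $A$ is admissible. Let $A^*$ be a minimal admissible subtree, and
assign to each of its boundary directions $h$ a direction $f$ as in (i) or (ii).

This assignment is injective, because $\ell(f)$ lies in $A^*$ in case (i), and
in the component of $A\setminus A^*$ across the edge of $h$ in case (ii). In
both cases $g(h,A^*)\leqslant g(f,A)\leqslant\beta(A)$. In case (i) the exit
$z(h,A^*)$ either lies in $T$ or equals $z(f,T)$. In case (ii), Lemma
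\ref{pieces} gives $g(h,T)>g(f,A)\geqslant g(h,A^*)$, so the exit lies in $T$.
This proves (b).

Suppose that (c) fails for $a$ and $h$, and remove from $A^*$ all points beyond
$a$. The only new boundary direction is $-f_a$, and it satisfies (ii) with the
direction $f$ assigned to $h$. No gap increases. The smaller subtree is
therefore admissible, a contradiction.
\end{proof}

For every piece $A$, fix such a rooted subtree $A^*$, and let $Z(A)$ be the set
of exits $z(h,A^*)$ of its boundary directions. The next lemma builds the
unrealizable ordering.

\begin{lem}
\label{obstruction}
There is no sequence $A_1,\dotsc,A_L$ of pairwise disjoint pieces such that
$A_1$ is a single point, $A_L$ is a whole tree,
$\beta(A_j)\leqslant\theta(A_{j+1})$ for $j<L$, and $Z(A_i)\cap A_j=\emptyset$
for $i\neq j$.
\end{lem}

\begin{proof}
Suppose that there is such a sequence, and put $U_j=A_j^*\cup\dotsb\cup A_L^*$.
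Order $S$ so that, from farthest to nearest, we have $A_1^*,\dotsc,A_L^*$ and
then $S\setminus U_1$. This last set contains $u$, $v$, and every $Z(A_j)$.

To specify the order within $A^*=A_j^*$, let $w(a)$ be the largest gap
$g(h,A^*)$ of a boundary direction of $A^*$ with leader beyond $a$, or $0$ if
there is none. Then $w(a)\leqslant w(a^-)$. We can therefore order $A^*$ so that
points with smaller $w$ are farther, and each $a\neq o$ is farther than $a^-$.

Let $c$ realize this ordering, and write $r(s)=\|s-c\|$. Say that a direction
$f$ \emph{reaches} $s$ if $f(s-c)=r(s)$. Every point is reached by some
direction, and if $f$ reaches $s$ then
\begin{equation}
\label{reach}
 r(z)-r(s)\geqslant f(z)-f(s)\qquad\text{for all }z\in S .
\end{equation}
In particular $\ell(f)$ is at least as far as $s$. Also, $f$ and $-f$ cannot
both reach points of $U_1$. Indeed, if they reach $s$ and $s'$ respectively,
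then
\begin{equation}
\label{opposite}
 r(s)+r(s')=f(s)-f(s')\leqslant\|u-v\|\leqslant r(u)+r(v),
\end{equation}
whereas $u$ and $v$ are nearer than all points of $U_1$.

We prove by induction on $j$ that \emph{every direction reaching a point of
$U_j$ has its leader in $U_j$, and any two values of $r$ on $U_j$ differ by less
than $\theta(A_j)$.} This holds for $j=1$, since $U_1$ consists of the farthest
points and $\theta(A_1)=\infty$. Assume it for $j$, and write $A=A_j$.

First, for $a\in A^*\setminus\{o\}$, the direction $f_a$ reaches no point
$s\in U_j$ other than $a$. Such a point would be nearer than $a$. Since
$U_j\cap A=A^*$, it would lie outside $A_{f_a}$. Then \eqref{reach} and Lemma
\ref{core}(a) would give $r(a)-r(s)\geqslant\theta(A)$, contrary to the
induction hypothesis.

Next, let $b$ be the farthest point of $A^*$ that is either the root or is not
reached by $f_b$. If $a\in A^*\setminus\{o\}$ is farther than $b$, then $f_a$
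reaches $a$, so $-f_a$ reaches no point of $U_1$. If $a$ is not farther than
$b$, then the leader $a^-$ of $-f_a$ is nearer than $b$, so $-f_a$ does not
reach $b$. Thus no direction internal to $A^*$ reaches $b$. Let $h$ be a
direction that does. Its leader lies in $U_j$ and is at least as far as $b$, so
it lies in $A^*$. Hence $h$ is a boundary direction of $A^*$.

Suppose now that $j<L$. The exit $z=z(h,A^*)$ is nearer than all points of
$U_1$, and \eqref{reach} gives $r(b)-r(z)\leqslant h(b)-h(z)\leqslant g(h,A^*)$.
Consequently
\begin{equation}
\label{narrow}
 0<r(b)-r(s)<g(h,A^*)\qquad\text{for all }s\in U_{j+1}.
\end{equation}
As $g(h,A^*)\leqslant\beta(A)\leqslant\theta(A_{j+1})$, the values of $r$ on
$U_{j+1}$ differ by less than $\theta(A_{j+1})$.

It remains to check that no direction with leader in $A^*$ reaches a point
$s\in U_{j+1}$. We have seen this for every $f_a$, and for $-f_a$ when $a$ is
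farther than $b$. If a boundary direction of $A^*$ reached $s$, then by
\eqref{reach} its exit would be at least as far as $s$, which is false. Finally,
let $a\in A^*\setminus\{o\}$ be no farther than $b$. Then $a$ is no farther than
$\ell(h)$, so $w(a)\geqslant w(\ell(h))\geqslant g(h,A^*)$. If $-f_a$ reached
$s$, then \eqref{reach} and Lemma \ref{core}(c) would give
\[
 r(b)-r(s)>r(a^-)-r(s)\geqslant g(-f_a,A^*)>w(a)\geqslant g(h,A^*),
\]
contradicting \eqref{narrow}. This completes the induction.

For $j=L$, the argument above produces a boundary direction of $A_L^*$. But a
whole tree has no boundary directions, so this contradicts Lemma \ref{core}(b).
\end{proof}

We now show that such a sequence exists when $k$ is too large. The main task is
to keep the exits of the earlier pieces out of the last tree. The base of the
logarithm comes from the fact that each tree that is hard to avoid forces the
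number of pieces nearly to double.

\begin{proof}[Proof of Theorem \ref{upperthm}]
Fix $0<\varepsilon<1/100$. We suppose that
$k\geqslant(1+9\varepsilon)\log_2 d$ and obtain a contradiction for large $d$.
Implied constants may depend on $\varepsilon$. Set
\[
 q=\lfloor(\log_2 d)^{1/4}\rfloor,\qquad N=\lceil(\log_2 d)^2\rceil .
\]

Carry out the splits one at a time, always replacing a piece of least threshold
by its two children. By Lemma \ref{pieces}, the thresholds of the pieces being
split never decrease. Therefore
\begin{equation}
\label{stage}
 \beta(A)\leqslant\theta(A')\quad\text{whenever $A$ and $A'$ are present at the
 same stage.}
\end{equation}

Consider any collection of trees, during a period in which its number of pieces
grows from $n_0\geqslant2/\varepsilon$ to $n'\geqslant n_0$. Put
$n_{i+1}=\min\{n',\,n_i+\lfloor\varepsilon n_i\rfloor\}$, stopping as soon as
$n_{i+1}=n'$. Call the passage from $n_i$ to $n_{i+1}$ pieces the $i$th
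\emph{window}. There are $O(1+\log(n'/n_0))$ windows, and the sum of $1/n_i$
over them is $O(1/n_0)$.

A \emph{candidate} for a window is a piece of the collection that is present at
both ends of the window and has at most $2/\varepsilon$ boundary directions.
When there are $n_i$ pieces, fewer than $2n_i$ directions have been created in
the collection, and each is a boundary direction of at most one of these pieces.
So at most $\varepsilon n_i$ of them have too many boundary directions. At most
$\varepsilon n_i$ are split during the window. Thus the $i$th window has at
least $(1-2\varepsilon)n_i$ candidates, and they are pairwise disjoint.

If some tree eventually has $N$ pieces, let $T$ be the first to do so and let
$\tau$ be the stage at which it does. The \emph{late windows} are the windows of
the collection $\{T\}$ from stage $\tau$ to the final stage. There are
$O(\log d)$ of them. We claim that there is a collection $\mathscr K$ of $q$
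trees other than $T$ such that the $i$th late window has at least
$\varepsilon n_i$ candidates $A$ for which $Z(A)$ misses every tree in
$\mathscr K$.

For a tree $T'\neq T$, let $e_i(T')$ count the directions $f$ with
$z(f,T)\in T'$ that have been created in $T$ by the time it has $n_i$ pieces.
This number is nondecreasing in $i$, and $\sum_{T'}e_i(T')\leqslant2n_i-2$. Call
$T'$ \emph{heavy} if $e_i(T')\geqslant(1-4\varepsilon)n_i$ for some late window
$i$. List the heavy trees as $T_1,\dotsc,T_p$, with witnessing windows
$i_1\leqslant\dotsb\leqslant i_p$, and put
\[
 \sigma_j=2+e_{i_1}(T_1)+\dotsb+e_{i_j}(T_j).
\]
Then $\sigma_j\leqslant2n_{i_j}$, so
$\sigma_j-\sigma_{j-1}\geqslant(1-4\varepsilon)\sigma_j/2$. In other words
$\sigma_j\geqslant2\sigma_{j-1}/(1+4\varepsilon)$. Since $\sigma_0=2$ and
$\sigma_p\leqslant2d$, we get
\[
 p\leqslant\frac{\log_2 d}{1-\log_2(1+4\varepsilon)}
 \leqslant(1+7\varepsilon)\log_2 d .
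\]

Hence at least $\varepsilon\log_2 d$ trees other than $T$ are not heavy. Join
two of them if, for some $i$, both have $e_i\geqslant\varepsilon n_i/q$. For a
given $i$ at most $2q/\varepsilon$ trees satisfy this inequality. The resulting
graph has $O(q^2\log d)$ edges, and so has average degree $O(q^2)$. By Tur\'an's
theorem it has an independent set of size $\Omega((\log d)/q^2)$, which exceeds
$q$. Let $\mathscr K$ be an independent set of size $q$. For every $i$,
\[
 \sum_{T'\in\mathscr K}e_i(T')\leqslant(1-4\varepsilon)n_i+\varepsilon n_i
 =(1-3\varepsilon)n_i .
\]
At least $\varepsilon n_i$ candidates therefore have no boundary direction $f$
with $z(f,T)$ in a tree of $\mathscr K$. Lemma \ref{core}(b) now gives the
claim. We keep only these candidates for the late windows.

If no tree ever has $N$ pieces, let $\tau$ be the final stage and let
$\mathscr K$ be any $q$ trees; there are then no late windows. In either case
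$\mathscr K$ has at most $qN$ pieces at stage $\tau$. The \emph{early windows}
are the windows of $\mathscr K$ from the initial stage to stage $\tau$. There
are $O(\log\log d)$ of them.

Choose one candidate for each early and late window, uniformly and independently
at random, and list the choices in reverse chronological order. The first is a
single point and the last is a whole tree. Consecutive choices are present at a
common stage, so \eqref{stage} applies to them.

Let the \emph{marks} of a candidate $A$ be the points of $Z(A)$ together with
one fixed point of $A$. There are at most $2/\varepsilon+1$ marks. Any given
point lies in the piece chosen for a window starting with $n_i$ pieces with
probability at most $1/(\varepsilon n_i)$. The marks of late candidates never
lie in early candidates. So the probability that some chosen piece contains a
mark of the choice for another window is at most
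\[
 O\Bigl(\frac{\log d}{N}\Bigr)+O\Bigl(\frac{\log\log d}{q}\Bigr)=o(1),
\]
where the first term accounts for marks falling in late pieces and the second
for marks falling in early pieces. Fix a choice for which this does not happen.
Since pieces are nested or disjoint, the chosen pieces are pairwise disjoint,
and they form a sequence forbidden by Lemma \ref{obstruction}.
\end{proof}

\section{Establishing the lower bound on the ranking dimension}
\label{lower}
Let $m+1=\lfloor\log_2(d+1)\rfloor$ and $n=d+m+1$. We will construct $n$ points
so that, whatever ordering is prescribed, $m+1$ axes each determine the
distances of two points from the centre. One of these is the widest axis. The
other $m$ operate at different scales, and the ordering selects them through
knockout tournaments.

For $1\leqslant j\leqslant m$, let $T_j$ be the set of $2^j$ leaves of a
complete binary tree, these sets being disjoint. Let $X$ consist of
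$T_1\cup\dotsb\cup T_m$, elements $y_1,\dotsc,y_m,u,v$, and $d+1-2^{m+1}$
\emph{spare} elements. Then $|X|=n$.

\begin{defn}
For $1\leqslant i\leqslant j$, a \emph{block of level $i$} in $T_j$ is a set of
$2^{i-1}$ leaves consisting of all the leaves below one vertex. Blocks come in
sibling pairs, whose members we label $B^+$ and $B^-$. The two blocks of level
$j$ in $T_j$ are its \emph{halves}, $H_j^+$ and $H_j^-$. The \emph{target} of a
block $B^\pm$ of level $i$ is $E(B^\pm)=H_i^\mp$.
\end{defn}

Thus $E(B)$ has the same level as $B$ and is disjoint from it. Put
$g_i=2^{m-i}(n+1)$ and $K=2^m(n+1)$. Given an ordering of $X$, call a block a
\emph{loser} if its first element comes after the first element of its sibling.
For a function $D$ on $X$, write $D(B)$ for its value at the first element of
$B$.

\begin{lem}
\label{heights}
For every ordering of $X$ there is a strictly increasing function
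$D\colon X\to[0,K]$ such that
\[
 D(B)-D(E(B))\leqslant g_i
\]
for every $i$ and every block $B$ of level $i$, with equality for some loser
$B_i$ of each level $i$.
\end{lem}

\begin{proof}
Among all blocks of level $i$, let $B_i$ be the one whose first element comes
last, and call that element $b_i$. Then $B_i$ is a loser, and the first element
of $E(B_i)$ precedes $b_i$. For $i<m$, the block $B_{i+1}$ is the union of two
blocks of level $i$, one of which begins after $b_{i+1}$. So $b_{i+1}$ precedes
$b_i$.

Define $D$ along the ordering, starting with the value $0$. Set
$D(b_i)=D(E(B_i))+g_i$, and give every other element the value of its
predecessor plus $1$. By induction, $D(x)$ is at most the position of $x$ plus
the sum of those $g_l$ for which $b_l$ equals or precedes $x$. Hence $D<K$, and
every $x$ preceding $b_i$ satisfies
\[
 D(x)\leqslant n+g_{i+1}+\dotsb+g_m<g_i\leqslant D(b_i).
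\]
This shows that $D$ is strictly increasing, and that $D(B)<g_i$ for every block
$B\neq B_i$ of level $i$.
\end{proof}

We now place $X$ in $\mathbb R^d$. Write $\delta_x$ for the indicator function
of $x\in X$. For a block $B$ of level $i$, let $\varphi_B$ equal $2K+g_i$ on
$B$, equal $2K$ on $E(B)$, and vanish elsewhere. We take the following
coordinate functions:
\begin{enumerate}
\item $\varphi_{B^+}-\varphi_{B^-}$, for each pair of siblings that are not
halves;
\item $\varphi_H-2K\delta_{y_j}$, for each $j$ and each half $H$ of $T_j$;
\item $2K\delta_x$, for each spare element $x$;
\item $4K\delta_u-4K\delta_v$.
\end{enumerate}
The set $T_j$ contributes $2^j-2$ axes of the first type and two of the second,
so there are $(2^{m+1}-2)+(d+1-2^{m+1})+1=d$ axes in all. In each difference the
two terms have disjoint supports. Every block $B$ therefore has a direction
$f_B$ whose positive part on $X$ is $\varphi_B$. For example, when $d=3$ the
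five points are $(30,24,0)$, $(24,30,0)$, $(-24,-24,0)$ and $(0,0,\pm48)$.

\begin{lem}
\label{centre}
Given an ordering of $X$ and a function $D$ as in Lemma \ref{heights}, there is
a centre $c$ for which $\|x-c\|-D(x)$ is constant on $X$.
\end{lem}

\begin{proof}
Let $r(x)=D(x)+4K-(D(u)+D(v))/2$, so that $r\geqslant3K$ and $r(u)+r(v)=8K$. On
each axis $a$, consider the intersection of the intervals
$[x^a-r(x),\,x^a+r(x)]$ over $x\in X$. For axes of the first three types it
contains $0$. For the last axis it is the single point $4K-r(u)=r(v)-4K$, whose
absolute value is at most $K/2$. We will take $c^a$ to be an endpoint of this
intersection. That ensures $\|x-c\|\leqslant r(x)$ for all $x$, with equality
for $u$ and $v$.

Choosing an endpoint amounts to selecting one of the two directions $f$ of the
axis and setting $f(c)=\max_x(f(x)-r(x))$. We then have $\|x-c\|=r(x)$ at every
$x$ maximizing $f(x)-D(x)$. Say that $f$ \emph{reaches} these points. We must
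select one direction on each axis so that all points other than $u$ and $v$ are
reached.

Let $B$ be a block of level $i$. The function $f_B-D$ is positive on
$B\cup E(B)$ and nonpositive elsewhere. Its maxima on $B$ and on $E(B)$ are
$2K+g_i-D(B)$ and $2K-D(E(B))$. By Lemma \ref{heights}, $f_B$ reaches the first
element of $B$, and $f_{B_i}$ also reaches the first element of $E(B_i)$.
Similarly, $-f_H$ reaches $y_j$ when $H$ is a half of $T_j$, and each spare
element is reached by the positive direction of its own axis.

Select these positive directions for the spare elements, select $f_B$ for every
loser $B$, and select $-f_H$ for every half $H$ that is not a loser. This uses
each axis of the first three types once, and reaches every $y_j$. If $x\in T_j$
is not the first element of $T_j$, then the largest block having $x$ as its
first element is a loser, so $x$ is reached too.

There remains the first element of each $T_i$. Let $H$ be the half containing
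it, and $H'$ the losing half. If $E(B_i)=H$, this element is already reached by
$f_{B_i}$. Otherwise $E(B_i)=H'$. In that case $B_i$ is neither $H$, which is
not a loser, nor $H'$, whose target is $H$. The first element of $H'$ is then
reached by $f_{B_i}$, on an axis of the first type. We may therefore replace the
selections $f_{H'}$ and $-f_H$ by $-f_{H'}$ and $f_H$, which reach $y_i$ and the
first element of $T_i$. Doing this for each such $i$, we reach every point.
\end{proof}

Since $D$ is strictly increasing, the centre in Lemma \ref{centre} realizes the
given ordering. In particular the $n$ points are distinct, and we have the lower
bound.

\begin{thm}
\label{construction}
For every $d\geqslant1$, some freely ranked subset of $\mathbb R^d$ has
$d+\lfloor\log_2(d+1)\rfloor$ points.
\end{thm}

\section{Establishing the exact value when ties are prescribed}
\label{ties}
A centre realizes a \emph{weak ordering} of $S$, that is, a ranking that may
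have ties, if tied points are at equal distances from it and the remaining
comparisons hold strictly.

\begin{thm}
The largest subsets of $\mathbb R^d$ on which every weak ordering is realized
have $d+1$ points.
\end{thm}

\begin{proof}
Let $e_1,\dotsc,e_d$ be the standard basis. If $\|c\|\leqslant1$, the distances
from $c$ to $-2e_1,2e_1,\dotsc,2e_d$ are $2+c^1,2-c^1,\dotsc,2-c^d$. Up to a
common additive constant, these take any sufficiently small prescribed values.
So all weak orderings of these $d+1$ points are realized.

Conversely, suppose that all weak orderings of $S$ are realized and that
$|S|\geqslant d+2$. Choose $u,v\in S$ at maximal distance, and put
$S'=S\setminus\{u,v\}$. For a direction $f$, let $M_f$ be the set of points of
$S$ at which $f$ is largest.

Given a nonempty $A\subseteq S'$, take a centre from which the points of $A$ are
equidistant and strictly farther than the rest of $S$. If $f$ reaches $a\in A$,
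then \eqref{reach} gives $a\in M_f\subseteq A$. By \eqref{opposite}, $f$ and
$-f$ cannot both reach points of $A$. On an axis with $|u^i-v^i|=\|u-v\|$
neither direction can, since each of its two sets $M_f$ contains $u$ or $v$. We
thus have $p=d-1<|S'|$ pairs of subsets of $S'$ such that every subset of $S'$
is a union of sets, at most one from each pair.

We show by induction on $p$ that no such system with $p<|S'|$ exists. This is
clear for $p=0$. For $p>0$, every singleton must occur in some pair, so some
pair consists of two distinct singletons $\{a\}$ and $\{b\}$. Identify $a$ with
$b$ and discard this pair. In any union containing both $a$ and $b$, one of them
is supplied by another pair. The images of the other $p-1$ pairs therefore have
the same property on a set of $|S'|-1$ points, which is impossible by induction.
\end{proof}

\begin{thebibliography}{10}

\bibitem{good-tideman}
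I.~J. Good, T.~N. Tideman, Stirling numbers and a geometric structure from
voting theory, Journal of Combinatorial Theory, Series A 23 (1977) 34--45.

\bibitem{bogomolnaia-laslier}
A.~Bogomolnaia, J.-F. Laslier, Euclidean preferences, Journal of Mathematical
Economics 43 (2007) 87--98.

\bibitem{skala}
M.~Skala, Counting distance permutations, Journal of Discrete Algorithms 7
(2009) 49--61.

\bibitem{vapnik-chervonenkis}
V.~N. Vapnik, A.~Y. Chervonenkis, On the uniform convergence of relative
frequencies of events to their probabilities, Theory of Probability and Its
Applications 16 (1971) 264--280.

\bibitem{despres}
C.~J.~J. Despres, The Vapnik-Chervonenkis dimension of cubes in $\mathbb R^d$,
arXiv:1412.6612 (2014).

\bibitem{gomez-kaufmann}
A.~G\'omez G\'omez, P.~L. Kaufmann, On the Vapnik-Chervonenkis dimension of
products of intervals in $\mathbb R^d$, arXiv:2104.07136 (2021).

\bibitem{zeitlin-coupette}
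J.~Zeitlin, C.~Coupette, Real preferences under arbitrary norms,
arXiv:2508.09046 (2025).

\bibitem{chen}
J.~Chen, M.~N\"ollenburg, S.~Simola, A.~Villedieu, M.~Wallinger,
Multidimensional Manhattan preferences, arXiv:2201.09691 (2022).

\bibitem{lassota}
A.~Lassota, A.~Vetta, B.~von Stengel, The Condorcet dimension of metric spaces,
arXiv:2410.09201 (2024).

\bibitem{escoffier}
B.~Escoffier, O.~Spanjaard, M.~Tydrichov\'a, Euclidean preferences in the plane
under $\ell_1$, $\ell_2$ and $\ell_\infty$ norms, arXiv:2202.03185 (2022).

\end{thebibliography}

\end{document}
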